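\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Sharp Exponent for the Runtime of a Coevolutionary Algorithm on Impartial Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benford and Lehre proved that the coevolutionary algorithm UMDA, learning only from wins and losses, finds an optimal strategy for any impartial combinatorial game within roughly $(20\Delta n)^{3\overline{s}+2}$ game evaluations. Here $n$ is the number of positions, $\Delta$ is the maximum number of moves at a position, and $\overline{s}$ is a graph invariant called switchability.

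For the same algorithm, we improve the bound to roughly $n(20\Delta n)^{2\overline{s}+1}$. We also show that the coefficient $2$ is best possible: there are games that require $(20\Delta n)^{2\overline{s}-6}$ evaluations for every margin $\gamma$ and every population size $\mu\ge1/\gamma$. The upper bound follows from a more general theorem that depends on a chosen endgame and does not involve $n$. For square Chomp, this reduces the known bound of $n^{O(\log n)}$ evaluations to one that is polylogarithmic in $n$.
\end{abstract}

\section{Introduction}\label{sect:intro}

A combinatorial game can be solved by working backwards through its game graph. A learner that is only told who won each game has a harder task, because it receives information about a position only when play happens to pass through it. Coevolutionary algorithms (CoEAs) are learners of this kind. They let a population of strategies compete, and build the next population from the winners. The population therefore decides which parts of the game are seen.

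The first runtime analysis in this setting is due to Benford and Lehre~\cite{BL}. They studied a CoEA called UMDA, which has a population size $\mu$ and a margin $\gamma$ (the least probability that it gives to any move). To each position $v$ they assigned a \emph{switchability} $s(v)$, such that play visits $v$ with probability at least $\gamma^{s(v)}$. Consider a game with $n$ positions, maximum degree $\Delta$, and maximum switchability $\overline{s}$. They showed that, with $\gamma=1/(20\Delta n)$ and $\mu$ of order $(\overline{s}+1)\gamma^{-2\overline{s}-1}\log n$, an optimal strategy appears with high probability within
\begin{equation}\label{eq:old}
O\bigl((\overline{s}+1)(20\Delta n)^{3\overline{s}+2}\log^2n\bigr)
\end{equation}
evaluations. No lower bound was given. In this paper we determine the coefficient of $\overline{s}$ in the exponent.

\begin{theorem}[Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}, informal version]
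With $\gamma=1/(20\Delta n)$ and $\mu$ of order $(\overline{s}+1)\gamma^{-\overline{s}-1}\log n$, UMDA solves any impartial combinatorial game with high probability within
\[
O\bigl((\overline{s}+1)\,n\,(20\Delta n)^{2\overline{s}+1}\log^2n\bigr)
\]
evaluations. Conversely, for each fixed $s\ge4$ there are arbitrarily large games with $\overline{s}\le s$ on which, for every $\gamma$ and every $\mu\ge1/\gamma$, UMDA needs more than $(20\Delta n)^{2s-6}$ evaluations with high probability. On these games the runtime is superpolynomial whenever $1/\gamma\le\mu\le\gamma^{-s+3}$.
\end{theorem}

Our main result (Theorem~\ref{thm:main}) also improves on \eqref{eq:old} in a second way. It only requires the algorithm to master an \emph{endgame} that the first player can force, and its bound is independent of $n$. Benford and Lehre~\cite[Section~7]{BL} suggested that a CoEA might find a simple optimal strategy without solving the whole game, and named square Chomp as a candidate. We confirm this, lowering their bound for that game from $n^{O(\log n)}$ to $(\log n)^{O(1)}$.

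These results have limits. We count game evaluations, and not the cost of storing a distribution at every position. The lower bound is a worst-case statement, and its exponent differs from that of the upper bound by an additive constant. It also assumes $\mu\ge1/\gamma$, meaning that the margin is worth at least one individual. We prove nothing about smaller populations.

Sections~\ref{sect:games} to~\ref{sect:switch} describe the games, the algorithm, and the graph parameters. Section~\ref{sect:main} proves the upper bound and Section~\ref{sect:lower} proves the lower bound. Section~\ref{sect:apps} treats particular games.

\subsection{Related work}

\textbf{Runtime analysis of coevolution.} The analysis of competitive CoEAs began with Lehre's work on \textsc{Bilinear}~\cite{L}. The closest work to ours is~\cite{BL}, and to our knowledge it contains the best previous bound for UMDA on arbitrary impartial games. From it we take the model, the notion of switchability, Lemmas~\ref{lm:selection} and~\ref{lm:switch}, and the plan of learning positions backwards from the end of the game. Benford and Lehre later improved $O(n^5\log^2n)$ to $O(n^2\log^3n)$ for one game, Reciprocal LeadingOnes, by adding a stabilising operator to UMDA~\cite{BL2}. We leave the algorithm unchanged.

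\textbf{Genetic drift.} It is a classical principle that selection of strength $r$ overcomes sampling noise once the population size is large compared with $1/r$~\cite{Ki}. Our upper bound puts this principle to use. For algorithms such as UMDA, genetic drift was quantified by Doerr and Zheng~\cite{DZ} for binary variables, and by Ben Jedidia, Doerr, and Krejca~\cite{BDK} for multi-valued ones. In the multi-valued case, enforcing the margin on one value disturbs all the others, a difficulty also met by Adak and Witt~\cite{AW}. We bound this disturbance from above in Section~\ref{sect:main} and exploit it in Section~\ref{sect:lower}.

\textbf{Evolution and backward induction.} Hart~\cite{H} showed that selection and mutation in large populations single out the backward induction equilibrium, under an assumption similar to $\mu\gamma\ge1$. Gorodeisky~\cite{Go} removed that assumption. These results concern the long-run behaviour of a different process.

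\subsection{Notation}

Logarithms are natural, $0\log0=0$, $[n]=\{1,\ldots,n\}$, and $a_+=\max\{a,0\}$. An \emph{interval} is a set $[t',t'')=\{t',\ldots,t''-1\}$ of consecutive integers. For a distribution $p$ on a finite set and a subset $S$, we write $p(S)=\sum_{v\in S}p(v)$. The entropy of $p$ is $\Ent(p)=-\sum_vp(v)\log p(v)$.

\section{Impartial combinatorial games}\label{sect:games}

A game is a finite acyclic directed graph $G=(V,F,v_0)$, where $F(v)$ is the set of out-neighbours of $v$ and every vertex is reachable from the root $v_0$. Put $n=|V|$, $\Delta=\max_v|F(v)|$, and $\Int(G)=\{v:F(v)\ne\emptyset\}$. Starting at $v_0$, two players alternately move along an edge, and a player who cannot move loses.

A \emph{strategy} $x$ selects a move $x(v)\in F(v)$ for each $v\in\Int(G)$. It is \emph{optimal} if it defeats every strategy when moving first, and $\Opt(G)$ is the set of optimal strategies. As in~\cite{BL}, we assume $\Opt(G)\ne\emptyset$, which can be arranged by adding a forced opening move.

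\subsection{Winning positions and mistakes}

Define $V_0$ recursively by the rule that $v\in V_0$ if and only if $F(v)\cap V_0=\emptyset$, and let $V_1=V\setminus V_0$. Thus $V_0$ is the zero set of the Sprague-Grundy function, and our assumption says that $v_0\in V_1$.

\begin{definition}
A \emph{mistake} is an edge $(u,v)$ with $u,v\in V_1$. A position is \emph{critical} if a mistake is available there, and $W_G$ denotes the set of critical positions.
\end{definition}

\begin{lemma}\label{lm:mistakes}
A player who is to move at a position in $V_1$, and who makes no mistake from then on, wins. In particular, if a play from $v$ contains no mistake, then the player moving first wins if and only if $v\in V_1$.
\end{lemma}
\begin{proof}
Such a player always has a move and always moves into $V_0$. The opponent then either has no move or must return to $V_1$. For the second statement with $v\in V_0$, apply this to the second player.
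\end{proof}

If $W_G=\emptyset$ then every strategy is optimal, so we assume $W_G\ne\emptyset$. Hence $\Delta\ge2$ and $n\ge3$.

\section{UMDA}\label{sect:umda}

UMDA stores a distribution $p_t(u,\cdot)$ on $F(u)$ for each $u\in\Int(G)$, and keeps all probabilities at least $\gamma$ using the following map from~\cite{BL}, which is based on~\cite{BDK}. For a distribution $q$ on a set $S$ with $\gamma|S|<1$, let
\[
\beta=\sum_{v\in S}(\gamma-q(v))_+,\qquad
\alpha=\frac{\beta}{\sum_{v\in S}(q(v)-\gamma)_+},\qquad
\pi_\gamma(q)(v)=\gamma+(1-\alpha)(q(v)-\gamma)_+.
\]
So $\pi_\gamma$ adds total mass $\beta$ to the entries below $\gamma$ and removes the same mass from the others.

\begin{lemma}
The following properties hold.
\begin{itemize}
\item[\textbf{A1}] $(1-\alpha)\max\{\gamma,q(v)\}\le\pi_\gamma(q)(v)\le\max\{\gamma,q(v)\}$ for every $v\in S$.
\item[\textbf{A2}] $\beta\le\gamma|S|$ and $\beta\le\alpha\le\beta/(1-\gamma|S|)$.
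\end{itemize}
\end{lemma}
\begin{proof}
Each term of $\beta$ is at most $\gamma$. The denominator of $\alpha$ equals $1-\gamma|S|+\beta$, which gives \textbf{A2} and $\alpha\in[0,1)$. Then \textbf{A1} follows from $\pi_\gamma(q)(v)=(1-\alpha)\max\{\gamma,q(v)\}+\alpha\gamma$.
\end{proof}

\begin{algorithm}[ht]
\caption{UMDA with binary tournament selection~\cite{BL}}\label{alg}
\begin{algorithmic}[1]
\Require A game $G$, a population size $\mu\in\mathbb{N}$, and a margin $\gamma\in(0,1/\Delta)$.
\State Let $p_0(u,\cdot)$ be uniform on $F(u)$ for each $u\in\Int(G)$.
\For{$t=0,1,2,\ldots$}
\For{$j\in[\mu]$}
\State Sample strategies $x,y$, drawing all entries $x(u),y(u)\sim p_t(u,\cdot)$ independently.
\State Let $P_{t+1}(j)$ be the winner when $x$ moves first against $y$.
\EndFor
\For{$u\in\Int(G)$}
\State Let $q_{t+1}(u,v)=\frac1\mu|\{j:P_{t+1}(j)(u)=v\}|$ for each $v\in F(u)$.
\State Let $p_{t+1}(u,\cdot)=\pi_\gamma(q_{t+1}(u,\cdot))$.
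\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\cF_t$ be the history of Algorithm~\ref{alg} up to the computation of $p_t$. No play repeats a position, so a play between two samples from $p_t$ is a Markov chain with transition probabilities $p_t$. Let $r_t(u)$ be the probability that this chain visits $u$ when started at $v_0$. Let $w_t(u)$ be the probability that the player moving first wins when it is started at $u$. For $u\in\Int(G)$,
\begin{equation}\label{eq:w}
1-w_t(u)=\sum_{v\in F(u)}p_t(u,v)w_t(v).
\end{equation}

\begin{lemma}[{\cite[Lemma~3.2]{BL}}]\label{lm:selection}
Given $\cF_t$, each individual $P_{t+1}(j)$ selects $v$ at $u$ with probability
\[
\tilde p_t(u,v)=p_t(u,v)\bigl[1+r_t(u)\bigl(1-w_t(u)-w_t(v)\bigr)\bigr].
\]
\end{lemma}

These individuals are conditionally independent, so $\mu q_{t+1}(u,S)\sim\mathrm{Bin}(\mu,\tilde p_t(u,S))$ for $S\subseteq F(u)$. Note also that
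\begin{equation}\label{eq:crude}
(1-r_t(u))\,p_t(u,S)\le\tilde p_t(u,S)\le2p_t(u,S).
\end{equation}
We view a generation as three steps: \emph{selection} takes $p_t$ to $\tilde p_t$, \emph{sampling} takes $\tilde p_t$ to $q_{t+1}$, and the \emph{margin} takes $q_{t+1}$ to $p_{t+1}$.

\section{Switchability and endgames}\label{sect:switch}

\begin{definition}[\cite{BL}]
Let $A$ be a set of edges. Its \emph{depth} is the largest number of its edges on one directed path. A path is \emph{$A$-compatible} if it uses an edge of $A$ whenever it leaves the tail of an edge of $A$. The \emph{switchability} $s(v)$ is the least depth of a set $A$ such that every $A$-compatible path from $v_0$ to a sink contains $v$. We write $\overline{s}=\max_{v\in V}s(v)$ and $\hat s=\max_{v\in W_G}s(v)$.
\end{definition}

\begin{lemma}[{\cite[Proposition~4.4 and Lemma~4.5]{BL}}]\label{lm:switch}
For every $v\in V$, $s(v)$ is at most the distance from $v_0$ to $v$, and $r_t(v)\ge\gamma^{s(v)}$ for all $t$.
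\end{lemma}

If a few well-chosen opening moves force play into a small part of the game, then only that part needs to be learned, since the opening moves will be sampled by chance. The next definition measures both costs.

\begin{definition}\label{def:endgame}
An \emph{endgame} is a set $U\subseteq V$ such that $F(u)\subseteq U$ for all $u\in U$, and such that $W_U:=U\cap W_G$ is non-empty. We put $N(U)=|W_U|$ and $s(U)=\max_{v\in W_U}s(v)$, with switchability measured in $G$. We let $D(U)$ be the largest number of elements of $W_U$ on one directed path.

The \emph{entry cost} $c(U)$ is the least $c$ for which moves can be prescribed at $c$ positions outside $U$ so that every strategy which selects those moves, and selects no mistake in $U$, is optimal.
\end{definition}

By Lemma~\ref{lm:mistakes}, the entry cost is well defined, and $V$ is an endgame with $c(V)=0$ and $s(V)=\hat s$.

\section{Main result}\label{sect:main}

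We measure runtime as in~\cite{BL}.

\begin{definition}\label{def:runtime}
The \emph{runtime} of Algorithm~\ref{alg} on $G$ is $T_G=\mu\cdot\min\{t\ge1:P_t\cap\Opt(G)\ne\emptyset\}$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $U$ be an endgame of $G$, and write $N,s,D,c$ for $N(U),s(U),D(U),c(U)$. Let $K>0$, and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
\gamma\le\frac1{20\Delta D},\qquad\mu\ge C(K+s+1)\,\gamma^{-s-1}\log(N/\gamma).
\end{equation}
Taking the maximum over directed paths $P$, define
\begin{equation}\label{eq:H}
H=\max_P\sum_{v\in P\cap W_U}\bigl\lfloor30\gamma^{-s(v)}\log(1/\gamma)\bigr\rfloor\le30D\gamma^{-s}\log(1/\gamma).
\end{equation}
\begin{itemize}
\item[\textbf{B1}] With probability at least $1-\gamma^K/2$, every mistake $(u,v)$ with $u\in U$ has $p_H(u,v)\le2\gamma$.
\item[\textbf{B2}] If also $\gamma\le1/(20\Delta N)$ and $\mu\ge2(K+1)\gamma^{-c}\log(1/\gamma)$, then $\prob[T_G>\mu(H+1)]\le\gamma^K$.
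\end{itemize}
\end{theorem}

We first explain where the saving comes from. At a position visited with probability $\rho$, selection changes a frequency by a relative amount of order $\rho$ per generation. Sampling changes it by a relative amount of order at most $(\mu\gamma)^{-1/2}$. The proof in~\cite{BL} makes selection dominate in every generation, which needs $\mu\gamma\gg\rho^{-2}$. We only ask that it dominate over stretches of $1/\rho$ generations, which needs $\mu\gamma\gg\rho^{-1}$.

The difficulty is that a single generation is then mostly noise, and the margin does not treat noise symmetrically. Whenever a mistake falls below $\gamma$ it is restored at the expense of the correct moves, and in one generation this loss can far exceed the gain from selection. However, a frequency can only be restored by as much as it has fallen in total, and in that total the noise cancels. This is the idea behind Skorokhod's reflection lemma~\cite{Sk}. Claim~\ref{clm:margin} applies it to all the moves at a position together.

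\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eps=10^{-3}$, $C=40/\eps^2$, and $\ell=\log(1/\gamma)>3$. When a position $u\in W_U$ is understood, we omit it from $p_t$, $\tilde p_t$, $q_t$, and $r_t$, and we write
\[
\rho=\gamma^{s(u)},\qquad F_0=F(u)\cap V_0,\qquad F_1=F(u)\cap V_1,\qquad R(I)=\sum_{t\in I}r_t.
\]
Both $F_0$ and $F_1$ are non-empty, and $R(I)\ge\rho|I|$ by Lemma~\ref{lm:switch}. Let $\alpha_t$ be the value of $\alpha$ for $q_{t+1}$. For non-empty $S\subseteq F(u)$, define the relative sampling error
\[
\eta_t(S)=\frac{q_{t+1}(S)-\tilde p_t(S)}{p_t(S)}.
\]
Let $\mathcal{E}$ be the event that $|\sum_{t\in I}\eta_t(S)|\le\eps\sqrt{\rho|I|}$ for every $u\in W_U$, every interval $I\subseteq[0,H)$, and every $S\subseteq F(u)$ that is a singleton or equals $F_0$. On $\mathcal{E}$, for all such $u,I,S$ and all $t<H$,
\begin{equation}\label{eq:noise}
\Bigl|\sum_{t\in I}\eta_t(S)\Bigr|\le\eps(1+R(I)),\qquad|\eta_t(S)|\le\eps\sqrt{r_t}.
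\end{equation}
We use three claims, whose proofs are given afterwards.

\begin{claim}\label{clm:noise}
$\prob(\mathcal{E})\ge1-\gamma^K/2$.
\end{claim}

\begin{claim}\label{clm:margin}
On $\mathcal{E}$, every $u\in W_U$ and interval $I\subseteq[0,H)$ satisfy $\sum_{t\in I}\log(1-\alpha_t)\ge-\eps-R(I)/4$.
\end{claim}

\begin{claim}\label{clm:learn}
Suppose that $\mathcal{E}$ holds, that $u\in W_U$, and that for all $t\in[t_0,H)$,
\begin{equation}\label{eq:ready}
w_t(v)\le\tfrac1{10}\ \text{ for all }v\in F_0,\qquad w_t(v)\ge\tfrac9{10}\ \text{ for all }v\in F_1.
\end{equation}
Then $p_t(u,v)\le2\gamma$ whenever $v\in F_1$ and $t_0+\lfloor30\ell/\rho\rfloor\le t\le H$.
\end{claim}

For $u\in W_U$, let $H(u)$ be the maximum in \eqref{eq:H} restricted to paths starting at $u$. Assume $\mathcal{E}$. We show, by induction from the end of the game, that each mistake at $u$ has probability at most $2\gamma$ whenever $H(u)\le t\le H$.

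Let $t_0=H(u)-\lfloor30\ell/\rho\rfloor$. Every critical position $u'\ne u$ reachable from $u$ lies in $U$ and has $H(u')\le t_0$. Let $t\in[t_0,H)$ and $v\in F(u)$. A play from $v$ visits at most $D$ critical positions. By induction, each visit produces a mistake with probability at most $2\Delta\gamma$. The play therefore contains a mistake with probability at most $2\Delta\gamma D\le1/10$, and Lemma~\ref{lm:mistakes} gives \eqref{eq:ready}. Claim~\ref{clm:learn} completes the induction. With Claim~\ref{clm:noise}, this proves \textbf{B1}.

For \textbf{B2}, condition on $\cF_H$ and suppose that the conclusion of \textbf{B1} holds. A sample from $p_H$ selects the $c$ prescribed moves and no mistake in $U$ with probability at least $\gamma^c(1-2\Delta\gamma N)\ge\frac9{10}\gamma^c$. An optimal strategy that is sampled as the first player always enters the population. Hence $P_{H+1}$ misses $\Opt(G)$ with probability at most $\exp(-\frac9{10}\mu\gamma^c)\le\gamma^{K+1}\le\gamma^K/2$. This proves \textbf{B2}.

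\medskip\noindent\emph{Proof of Claim~\ref{clm:noise}.}
Fix $u$, $S$, and a non-empty interval $I$. By \textbf{E1} of Lemma~\ref{lm:binomial}, \eqref{eq:crude}, and $p_t(S)\ge\gamma$,
\[
\E\bigl[e^{\lambda\eta_t(S)}\mid\cF_t\bigr]\le\exp\bigl(2\lambda^2/(\mu\gamma)\bigr)\qquad\text{whenever }|\lambda|\le\mu\gamma.
\]
Put $d=\eps\sqrt{\rho|I|}\le|I|$ and take $\lambda=\pm d\mu\gamma/(4|I|)$. Iterating over $t\in I$ and applying Markov's inequality gives
\[
\prob\Bigl(\Bigl|\sum_{t\in I}\eta_t(S)\Bigr|>d\Bigr)\le2\exp(-\eps^2\rho\mu\gamma/8)\overset{\eqref{eq:params}}{\le}2(\gamma/N)^{5(K+s+1)}.
\]
There are at most $N(\Delta+1)H^2$ choices of $(u,S,I)$. Each of $30D$, $\ell$, and $4(\Delta+1)$ is at most $1/\gamma$, and in particular $H\le\gamma^{-s-2}$. So $\mathcal{E}$ fails with probability at most $\frac12N\gamma^{-2s-5}(\gamma/N)^{5(K+s+1)}\le\gamma^K/2$.\hfill$\boxdot$

\medskip\noindent\emph{Proof of Claim~\ref{clm:margin}.}
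Write $\alpha(I)=\sum_{t\in I}\alpha_t$. Since $\gamma\Delta\le1/20$, \textbf{A2} gives
\begin{equation}\label{eq:alpha}
\alpha_t\le\tfrac1{19},\qquad\text{and hence}\qquad\log(1-\alpha_t)\ge-\tfrac{19}{18}\alpha_t.
\end{equation}
Fix $v\in F(u)$. Let $\eta_t=\eta_t(\{v\})$ and $d_t=(1-q_{t+1}(v)/\gamma)_+\in[0,1]$, so that the margin adds mass $\gamma d_t$ to $v$.

Suppose that $r_t\le1/4$. By \eqref{eq:crude} we have $q_{t+1}(v)\ge p_t(v)(1+\eta_t-r_t)>0$, and by \eqref{eq:noise} we have $(\eta_t-r_t)^2\le2\eta_t^2+2r_t^2\le r_t$. Moreover, $\log\max\{\gamma,q_{t+1}(v)\}\ge\log q_{t+1}(v)+d_t$. Using \textbf{A1}, \eqref{eq:alpha}, and the inequality $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, we obtain
\begin{equation}\label{eq:reflect}
\log p_{t+1}(v)-\log p_t(v)\ge d_t+\eta_t-2r_t-2\alpha_t.
\end{equation}
Let $J\subseteq I$ be an interval on which $r_t\le1/4$. Sum \eqref{eq:reflect} from the start of $J$ to the last $t\in J$ with $d_t>0$. For that $t$ we have $p_{t+1}(v)=\gamma$, which is the least possible value, so the left side sums to at most $0$. Hence, by \eqref{eq:noise},
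\[
\sum_{t\in J}d_t\le\eps+3R(J)+2\alpha(J).
\]
This is also true if there is no such $t$.

Now suppose that $b$ generations in $I$ have $r_t>1/4$. They contribute at most $b$ to $\sum d_t$ and at least $b/4$ to $R(I)$. The other generations form at most $b+1$ intervals of the kind just considered. Therefore
\[
\sum_{t\in I}d_t\le\eps+4(1+\eps)R(I)+2\alpha(I).
\]
Multiplying by $\gamma$, summing over $v\in F(u)$, and using \textbf{A2} gives
\[
\alpha(I)\le\tfrac1{19}\bigl(\eps+4(1+\eps)R(I)+2\alpha(I)\bigr).
\]
Thus $\alpha(I)\le\frac1{17}(\eps+4(1+\eps)R(I))$. The claim follows from \eqref{eq:alpha}, as $\frac{19}{18}\cdot\frac{4(1+\eps)}{17}<\frac14$.\hfill$\boxdot$

\medskip\noindent\emph{Proof of Claim~\ref{clm:learn}.}
We may assume that $t_0+\lfloor30\ell/\rho\rfloor\le H$. Let $\xi_t=p_t(F_0)$.

\textbf{Phase 1: the correct moves gain and keep constant probability.} Let $\bar w_0$ and $\bar w_1$ be the $p_t$-weighted averages of $w_t$ over $F_0$ and $F_1$. For $t\in[t_0,H)$, Lemma~\ref{lm:selection}, \eqref{eq:w}, and \eqref{eq:ready} give $\tilde p_t(F_0)=\xi_t(1+\delta_t)$, where
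\[
\delta_t=r_t(1-\xi_t)(\bar w_1-\bar w_0),\qquad\tfrac45r_t(1-\xi_t)\le\delta_t\le r_t.
\]
Writing $\eta_t=\eta_t(F_0)$, it follows from \textbf{A1} that
\begin{equation}\label{eq:xi}
\xi_{t+1}\ge(1-\alpha_t)(1+\delta_t+\eta_t)\,\xi_t.
\end{equation}
If $\xi_t\le1/2$, then $\log(1+\delta_t)\ge r_t\log(7/5)\ge r_t/3$ by concavity, and so
\[
\log(1+\delta_t+\eta_t)\ge\log(1+\delta_t)+\frac{\eta_t}{1+\delta_t}-\eta_t^2\overset{\eqref{eq:noise}}{\ge}\frac{r_t}3+\eta_t-2\eps r_t.
\]
Suppose that $\xi_t\le1/2$ throughout $I=[t',t'')\subseteq[t_0,H)$. Then \eqref{eq:noise}, \eqref{eq:xi}, and Claim~\ref{clm:margin} give
\begin{equation}\label{eq:growth}
\log\xi_{t''}-\log\xi_{t'}\ge\bigl(\tfrac13-\tfrac14-3\eps\bigr)R(I)-2\eps\ge\rho|I|/20-2\eps.
\end{equation}
Since $-\ell\le\log\xi_t\le0$, there is some $t_1$ with $t_0\le t_1\le t_0+\lceil21\ell/\rho\rceil$ and $\xi_{t_1}>1/2$.

If $t_1<t\le H$ and $\xi_t\le1/2$, consider the last earlier generation in which $\xi$ exceeded $1/2$. Applying \eqref{eq:xi} to that generation and \eqref{eq:growth} to the following ones gives $\xi_t\ge\frac12\cdot\frac{18}{19}(1-\eps)e^{-2\eps}$. Thus $\xi_t\ge2/5$ whenever $t_1\le t\le H$.

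\textbf{Phase 2: each mistake decays.} Let $v\in F_1$ and $t\in[t_1,H)$. By \eqref{eq:w} and \eqref{eq:ready},
\[
1-w_t(u)-w_t(v)\le\tfrac1{10}\xi_t+(1-\xi_t)-\tfrac9{10}\le-\tfrac14.
\]
Hence $p_{t+1}(v)\le\max\{\gamma,\,p_t(v)\exp(\eta_t(\{v\})-r_t/4)\}$, by Lemma~\ref{lm:selection} and \textbf{A1}.

Let $t_1+5\ell/\rho\le t''\le H$. Let $t'$ be the last time with $t_1\le t'\le t''$ and $p_{t'}(v)=\gamma$, or let $t'=t_1$ if there is none. By \eqref{eq:noise},
\[
p_{t''}(v)\le p_{t'}(v)\exp\bigl(\eps-\rho(t''-t')/5\bigr).
\]
In both cases the right side is at most $e^\eps\gamma\le2\gamma$. Finally, $\lceil21\ell/\rho\rceil+5\ell/\rho\le\lfloor30\ell/\rho\rfloor$. This proves the claim, and with it the theorem.
\end{proof}

Taking the whole game as the endgame gives a direct comparison with~\cite{BL}.

\begin{corollary}\label{cor:main}
There is an absolute constant $C$ with the following property. Let $K>0$, $\gamma=1/(20\Delta n)$, and $\mu\ge C(K+\hat s+1)(20\Delta n)^{\hat s+1}\log n$. Then
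\[
\prob\Bigl[T_G\ge C\mu\max_P\sum_{v\in P\cap W_G}(20\Delta n)^{s(v)}\log n\Bigr]\le n^{-K},
\]
where $P$ ranges over directed paths. For the least such $\mu$, with probability at least $1-n^{-K}$,
\[
T_G=O\bigl((K+\hat s+1)\,D(V)\,(20\Delta n)^{2\hat s+1}\log^2n\bigr).
\]
\end{corollary}
\begin{proof}
Apply \textbf{B2} with $U=V$, noting that $c=0$, $D\le N\le n$, and $\log(N/\gamma)\le6\log n$.
\end{proof}

This implies \cite[Theorem~5.2]{BL}, where the exponent in the condition on $\mu$ is $2\hat s+1$ and the sum runs over all of $W_G$.

\section{A matching lower bound}\label{sect:lower}

Theorem~\ref{thm:main} pays a factor of about $\gamma^{-s}$ twice, once in the population size and once in the number of generations. We now construct a game on which both factors are needed.

For $k,m\ge1$, let $O=\{o_1,\ldots,o_m\}$ and $Z=\{z_1,\ldots,z_m\}$. The game $G_{k,m}$ has root $v_0$, sinks $Z\cup\{a'_m\}$, and the following moves, where $i\in[m]$ and $j\in[k]$:
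\begin{align*}
F(v_0)&=\{a'_0,b_1\},&F(a'_{i-1})&=\{a_i\},&F(a_i)&=\{a'_i\}\cup O,\\
F(o_i)&=\{z_1\},&F(b_j)&=\{b_{j+1}\}\cup Z,&F(b_{k+1})&=\{a_1,\ldots,a_m\}.
\end{align*}
It has $n=4m+k+3$ and $\Delta=m+1$. Every position is within distance $k+3$ of $v_0$, so $\overline{s}\le k+3$.

We call $a_1,\ldots,a_m$ \emph{locks} and $b_1,\ldots,b_k$ \emph{gates}. Each of them has one \emph{forward} move (to $a'_i$ or $b_{j+1}$, respectively) and $m$ \emph{side} moves. A side move loses at a lock and wins at a gate. A strategy is optimal if and only if it opens with $a'_0$ and moves forward at every lock.

\begin{theorem}\label{thm:lower}
Fix integers $k,K\ge1$, and let $m$ be sufficiently large in terms of $k$ and $K$. Run Algorithm~\ref{alg} on $G=G_{k,m}$ with any $\gamma\in(0,1/\Delta)$ and any $\mu\ge1/\gamma$.
\begin{itemize}
\item[\textbf{C1}] If $\gamma\ge m^{-2}\log^2m$ or $\mu\le\sqrt m\,\gamma^{-k}$, then $\prob[T_G\le m^K]\le m^{-K}$.
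\item[\textbf{C2}] $\prob\bigl[T_G\le\min\{m^K,\ \mu\gamma^{-k}/\log^3m\}\bigr]\le m^{-K}$.
\item[\textbf{C3}] $\prob[T_G\le(20\Delta n)^{2k}]\le m^{-K}$.
\end{itemize}
\end{theorem}

The idea is as follows. A play that opens with $a'_0$ almost never passes all the locks, so the locks can only be learned from plays that pass the gates. Selection closes the gates, which leaves very little selection at the locks. Meanwhile, sampling keeps pushing side moves below the margin, and restoring them takes probability away from the forward move. This undoes any progress at a lock within about $(\mu/m)\log(1/\gamma)$ generations. We measure this effect using entropy: sampling destroys entropy at a rate of order $m/\mu$, and the margin can replace it only at a cost to the forward move.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first deduce \textbf{C3} from the other two parts. We may assume $K\ge4k+1$, so that $(20\Delta n)^{2k}\le(100m^2)^{2k}\le m^K$. If the hypothesis of \textbf{C1} holds, we are done. Otherwise $\mu\gamma^{-k}/\log^3m\ge m^{4k+1/2}/\log^{4k+3}m\ge(100m^2)^{2k}$, and \textbf{C2} applies.

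Call a probability \emph{negligible} if it is $m^{-\omega(1)}$, uniformly in $\mu$ and $\gamma$. For a lock or gate $u$, let $\xi_t(u)$, $\tilde\xi_t(u)$, and $\zeta_{t+1}(u)$ be the probabilities of the forward move under $p_t$, $\tilde p_t$, and $q_{t+1}$. A sample from $p_t$ is optimal with probability at most $\prod_i\xi_t(a_i)$.

If $\gamma\ge m^{-2}\log^2m$, this product is at most $(1-m\gamma)^m\le\exp(-\log^2m)$. A union bound over $2m^K$ samples then shows that $\prob[T_G\le m^K]$ is negligible. If $\mu>m^K$, then $T_G>m^K$ always. So we may assume that $\gamma<m^{-2}\log^2m$ and $\mu\le m^K$. Put
\[
\ell=\log(1/\gamma)\le K\log m,\qquad\theta=m^{-1/2},\qquad L=\lceil\mu m^{-3/4}\rceil\le2\mu m^{-3/4}.
\]
Take $H=\lfloor m^K/\mu\rfloor$ for \textbf{C1}, and $H=\lfloor\min\{m^K/\mu,\gamma^{-k}/\log^3m\}\rfloor$ for \textbf{C2}. In both cases
\begin{equation}\label{eq:window}
\mu H\le m^K,\qquad\gamma^k\min\{L,H\}\le1/\log^3m.
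\end{equation}
As $T_G$ is a multiple of $\mu$, it is enough to show that $\prob[T_G\le\mu H]$ is negligible. Let $\tau$ be the first $t$ at which some lock or gate has $\xi_t>4\theta$. Then $\prob[T_G\le\mu H]\le\prob[\tau\le H]+2m^K(4\theta)^m$, so it remains to bound $\prob[\tau\le H]$.

All side moves at a given lock or gate lead to positions with the same value of $w_t$, namely $1$ for a lock and $0$ for a gate. By Lemma~\ref{lm:selection} and \eqref{eq:w},
\begin{equation}\label{eq:sigma}
\tilde\xi_t=\xi_t\bigl(1+\sigma_t(1-\xi_t)\bigr),\qquad\tilde p_t(v)=p_t(v)(1-\sigma_t\xi_t)\ \text{ for each side move }v,
\end{equation}
where $\sigma_t\in[-1,1]$ is given by
\begin{equation}\label{eq:sigma2}
\sigma_t(b_j)=-r_t(b_j)w_t(b_{j+1}),\qquad\sigma_t(a_i)=r_t(a_i)(1-w_t(a'_i))=r_t(a_i)\prod_{i'>i}\xi_t(a_{i'}).
\end{equation}
Let $Y_t=\one(t<\tau)(\sigma_t)_+$. In the following claims, which we prove afterwards, $u$ is a lock or gate and $I\subseteq[0,H)$ is an interval.

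\begin{claim}\label{clm:gates}
If $|I|\le L$ and $t'\in I$, then $\E[\sum_{t\in I,\,t\ge t'}Y_t(u)\mid\cF_{t'}]\le6^{k+1}/\log^3m$.
\end{claim}

\begin{claim}\label{clm:forget}
If $|I|=L$, then the probability that $t<\tau$ and $\xi_t(u)>\theta$ for all $t\in I$ is negligible.
\end{claim}

Consider the following properties of a pair $(u,I)$ with $|I|\le L$.
\begin{itemize}
\item[\textbf{D1}] $\sum_{t\in I}Y_t\le1/4$.
\item[\textbf{D2}] $\sum_{t\in I}\one(t<\tau)(\zeta_{t+1}-\tilde\xi_t)\le\theta$.
\item[\textbf{D3}] If $|I|=L$, then some $t\in I$ has $t\ge\tau$ or $\xi_t\le\theta$.
\end{itemize}
Each fails with negligible probability. For \textbf{D1} this follows from Claim~\ref{clm:gates} and Lemma~\ref{lm:tail}, and for \textbf{D3} it is Claim~\ref{clm:forget}. For \textbf{D2}, note that $\tilde\xi_t\le8\theta$ when $t<\tau$. Applying \textbf{E1} with $\lambda=\mu/(16L)$ bounds the failure probability by
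\[
\exp(-\lambda\theta+8\theta L\lambda^2/\mu)=\exp\bigl(-\theta\mu/(32L)\bigr)\le\exp(-m^{1/4}/64).
\]
There are polynomially many pairs $(u,I)$. It therefore suffices to show that $\tau>H$ whenever \textbf{D1}--\textbf{D3} hold for all of them.

Suppose instead that $\tau\le H$, and choose $u$ with $\xi_\tau(u)>4\theta$. Since $\xi_0=1/(m+1)\le\theta$, there is a last time $t'<\tau$ with $\xi_{t'}\le\theta$. By \textbf{D3}, $\tau-t'\le L$. For $t\in[t',\tau)$ we have $\xi_{t+1}>\theta>\gamma$, so $\xi_{t+1}\le\zeta_{t+1}$ by \textbf{A1}. Hence \eqref{eq:sigma}, \textbf{D1}, and \textbf{D2} give
\[
3\theta<\xi_\tau-\xi_{t'}\le\sum_{t\in[t',\tau)}(\zeta_{t+1}-\tilde\xi_t)+4\theta\sum_{t\in[t',\tau)}Y_t\le2\theta,
\]
which is a contradiction.

\medskip\noindent\emph{Proof of Claim~\ref{clm:gates}.}
At a gate, $Y_t=0$. A play that reaches the lock $a_i$ has either visited $b_{k+1}$ or moved forward at all earlier locks. So, by \eqref{eq:sigma2},
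\begin{equation}\label{eq:Y}
Y_t(a_i)\le\one(t<\tau)\,r_t(b_{k+1})+(4\theta)^{m-1}.
\end{equation}
To bound the first term, we use the convex function $\phi(a)=a\log(a/\gamma)-a+\gamma$ on $a\ge0$. It attains its minimum $0$ at $\gamma$, and $\phi(0)=\gamma$. Its tangent at $e\gamma$ shows that $\phi(a)-\gamma\ge a-3\gamma$.

Fix a gate $b_j$ and let $t<\tau$. We have $w_t(b_{j+1})\ge1-4\theta$. For $j<k$ this holds because side moves at $b_{j+1}$ win, and for $j=k$ it holds because $w_t(a_i)\le4\theta$ for all $i$. By \eqref{eq:sigma} and \eqref{eq:sigma2}, at $b_j$ we therefore have $\tilde\xi_t=(1-\kappa)\xi_t$ with $r_t(b_j)/2\le\kappa\le r_t(b_j)$. Convexity and the identity $r_t(b_{j+1})=r_t(b_j)\xi_t$ give
\[
\phi(\tilde\xi_t)\le\phi(\xi_t)-\kappa\bigl(\phi(\xi_t)-\gamma\bigr)\le\phi(\xi_t)-\tfrac12r_t(b_{j+1})+3\gamma r_t(b_j).
\]
By \textbf{E2}, sampling increases $\phi$ by at most $1/\mu$ in expectation. The margin does not increase $\phi$, as $\xi_{t+1}$ lies between $\gamma$ and $\zeta_{t+1}$. Thus, when $t<\tau$,
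\begin{equation}\label{eq:gate}
\E[\phi(\xi_{t+1})\mid\cF_t]\le\phi(\xi_t)-\tfrac12r_t(b_{j+1})+3\gamma r_t(b_j)+1/\mu.
\end{equation}
Let $R_j=\E[\sum_{t\in I,\,t\ge t'}\one(t<\tau)r_t(b_j)\mid\cF_{t'}]$. Multiply \eqref{eq:gate} by $\one(t<\tau)$ and sum over $t\in I$ with $t\ge t'$. As $\phi\ge0$, and $\phi(\xi_{t'})\le4\theta\ell$ when $t'<\tau$, we find
\[
R_{j+1}\le6\gamma R_j+8\theta\ell+2L/\mu.
\]
Since $R_1\le|I|$ and $6\gamma\le1/2$, it follows that
\[
R_{k+1}\le(6\gamma)^k|I|+16\theta\ell+4L/\mu\overset{\eqref{eq:window}}{\le}6^k/\log^3m+O(m^{-1/2}\log m).
\]
Together with \eqref{eq:Y} and $|I|\le m^K$, this proves the claim.\hfill$\boxdot$

\medskip\noindent\emph{Proof of Claim~\ref{clm:forget}.}
For a distribution $p$ on $F(u)$ that gives probability $\xi$ to the forward move, let
\[
\Psi(p)=\Ent(p)+3\ell\xi/\theta\ge0.
\]
Let $t<\tau$. Since $\Ent(p_t)\le\log(m+1)\le\ell$, we have $\Psi(p_t)\le13\ell$. We follow $\Psi$ through the three steps of a generation.

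\textbf{Selection.} By \eqref{eq:sigma}, all side moves change in the same direction, so $\sum_v(\tilde p_t(v)-p_t(v))_+=|\tilde\xi_t-\xi_t|$. By concavity of entropy and $p_t(v)\ge\gamma$,
\[
\Ent(\tilde p_t)-\Ent(p_t)\le\sum_v(\tilde p_t(v)-p_t(v))\log\frac1{p_t(v)}\le\ell\,|\tilde\xi_t-\xi_t|.
\]
If $\sigma_t\le0$, then $\Psi$ does not increase. Otherwise $0\le\tilde\xi_t-\xi_t\le4\theta Y_t$. In both cases $\Psi(\tilde p_t)\le\Psi(p_t)+16\ell Y_t$.

\textbf{Sampling.} Each side move $v$ has $\tilde p_t(v)\ge(1-4\theta)\gamma\ge1/(2\mu)$, where we use $\mu\ge1/\gamma$. Applying \textbf{E3} to the $m$ side moves and \textbf{E2} to the forward move gives
\[
\E[\Psi(q_{t+1})\mid\cF_t]\le\Psi(\tilde p_t)-\frac{m-1}{6\mu}.
\]

\textbf{Margin.} Let $\alpha$ and $\beta$ be the values for $q_{t+1}$. Raising an entry from $a<\gamma$ to $\gamma$ increases the entropy by $\gamma\ell+a\log a\le\ell(\gamma-a)$. Lowering an entry by $d$ increases it by at most $d$. So the entropy increases by at most $(\ell+1)\beta$. Now suppose that $\xi_{t+1}>\theta$. Then $\zeta_{t+1}>\theta$ by \textbf{A1}, and \textbf{A2} gives
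\[
\zeta_{t+1}-\xi_{t+1}=\alpha(\zeta_{t+1}-\gamma)\ge\tfrac23\beta\theta.
\]
The second term of $\Psi$ then falls by at least $2\ell\beta\ge(\ell+1)\beta$. Therefore we always have $\one(\xi_{t+1}>\theta)\Psi(p_{t+1})\le\Psi(q_{t+1})$.

For $t\ge\min I$, let $X_t$ be the indicator that $t<\tau$ and that $\xi$ exceeds $\theta$ at all times from $\min I$ to $t$. Then $X_{t+1}\le X_t\one(\xi_{t+1}>\theta)$, and the three steps combine to give
\[
\E[X_{t+1}\Psi(p_{t+1})\mid\cF_t]\le X_t\Psi(p_t)+16\ell Y_t-\frac{m-1}{6\mu}X_t.
\]
Summing and using Claim~\ref{clm:gates}, for every $t'\in I$ we have
\[
\E\Bigl[\sum_{t\in I,\,t\ge t'}X_t\Bigm|\cF_{t'}\Bigr]\le\frac{6\mu}{m-1}\bigl(13+o(1)\bigr)\ell\le\frac{100\mu\ell}m.
\]
The event in the claim is that $\sum_{t\in I}X_t=L$. By Lemma~\ref{lm:tail}, it has probability at most $2\exp(-m^{1/4}/(200\ell))$, which is negligible. This proves the claim, and with it the theorem.
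\end{proof}

\section{Applications}\label{sect:apps}

We return to the four games of~\cite[Section~6]{BL}. Throughout, $K>0$ is fixed, and each statement holds with probability at least $1-n^{-K}$ for suitable $\mu$ and $\gamma$. Adding a forced opening move, where one is needed, does not increase switchability.

\subsection{Subtraction Nim}

In $\textsc{SubtractionNim}_n^k$, each move takes between $1$ and $k$ items from a heap that initially holds $n-1$. The previous bound was $O(k^5n^5\log^2n)$.

\begin{proposition}
For this game, $T_G=O(k^3n^4\log^2n)$.
\end{proposition}
\begin{proof}
By \cite[Proposition~6.1]{BL}, $\overline{s}\le1$ and $\Delta\le k$. Apply Corollary~\ref{cor:main} with $D(V)\le n$.
\end{proof}

\subsection{Silver Dollar}

In $\textsc{SilverDollar}_m^k$, there are $k$ coins at the right end of a strip of $m$ squares. A move slides one coin to the left through empty squares, so $n=\binom mk$. For fixed $k$, the previous bound was $O(n^{3k+5+2/k}\log^2n)$.

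\begin{proposition}
For this game with $k$ fixed, $T_G=O(n^{2k+3+2/k}\log^2n)$.
\end{proposition}
\begin{proof}
By \cite[Proposition~6.2]{BL}, $\overline{s}\le k$ and $\Delta\le m=O(n^{1/k})$. Each coin moves at most $m$ times, so $D(V)\le km$. Apply Corollary~\ref{cor:main}.
\end{proof}

\subsection{Turning Turtles}

$\textsc{TurningTurtles}_m$ starts with a row of $m$ heads. A move turns a head into a tail and may also flip one coin further left, so $n=2^m$. For the runtime of Definition~\ref{def:runtime}, our results only improve the constant in the known bound $n^{O(\log n)}$. However, \textbf{B1} allows a much larger margin than \textbf{B2}. This gives a better bound if we instead read off the \emph{modal strategy}, which selects a most probable move at each position.

\begin{proposition}
For this game, the modal strategy is optimal after $n^{O(\log\log n)}$ evaluations.
\end{proposition}
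\begin{proof}
By \cite[Proposition~6.3]{BL}, $\overline{s}\le m$ and $\Delta\le m^2$. Each move decreases the sum of the indices of the heads, so $D(V)\le m^2$. Apply \textbf{B1} with $U=V$, $\gamma=1/(20m^4)$, and $Km$ in place of $K$. The least admissible $\mu$ gives $\mu H=m^{O(m)}$. A most probable move has probability at least $1/\Delta>2\gamma$, so it is not a mistake. Lemma~\ref{lm:mistakes} completes the proof.
\end{proof}

\subsection{Chomp}

$\textsc{Chomp}_m$ is played on the squares $[m]\times[m]$. A move chooses a remaining square $(i,j)\ne(1,1)$ and removes all squares $(i',j')$ with $i'\ge i$ and $j'\ge j$. Here $n=\binom{2m}m-1$, so $m=\Theta(\log n)$. The previous bound was $n^{O(\log n)}$.

\begin{proposition}
For this game, $T_G=O(\log^{31}n)$.
\end{proposition}
\begin{proof}
Let $m\ge3$, and let $U$ consist of the $m^2$ positions contained in the union of the first row and first column. Play in $U$ is two-heap Nim, and $U$ is an endgame with $N\le m^2$ and $D\le2m$. Every position in $U$ is reached by choosing $(2,2)$ and then shortening each arm at most once. Hence $s(U)\le3$ by Lemma~\ref{lm:switch}. As Gale~\cite{Ga} observed, choosing $(2,2)$ leaves two equal arms, and this position lies in $V_0$ by a mirroring argument. So $c(U)\le1$ by Lemma~\ref{lm:mistakes}.

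Since $\Delta\le m^2$, we may apply \textbf{B2} with $\gamma=1/(20m^4)$, with $Km$ in place of $K$, and with $\mu=\Theta(m^{17}\log m)$. Then $H=O(m^{13}\log m)$, and so $T_G=O(m^{30}\log^2m)$ except with probability $\gamma^{Km}\le4^{-Km}\le n^{-K}$.
\end{proof}

With the margin $\gamma=1/(20\Delta n)$ of~\cite{BL}, the same endgame gives the polynomial bound $n^7(\log n)^{O(1)}$.

\section{Concluding remarks}

In the range $\mu\ge1/\gamma$, the hardest games of fixed switchability $s$ cost UMDA $(\Delta n)^{2s\pm O(1)}$ evaluations under the best choice of parameters. The two halves of the exponent have different causes. A rarely visited position takes about $\gamma^{-s}$ generations to learn, and the population must be about as large for the progress to survive that long.

We expect Theorem~\ref{thm:lower} to remain true for $\mu<1/\gamma$, but we have not proved it. When $\mu\gamma$ is very small, sampling no longer destroys entropy at rate $m/\mu$, and a different argument would be needed. It also remains open to determine the additive constant in the exponent, to find comparable lower bounds for games of bounded degree, and to decide whether UMDA solves Turning Turtles in polynomial time.

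\appendix
\section{Preliminary results}

Both lemmas below are standard in nature, and we prove them for completeness. A third-order expansion like the one behind \textbf{E3} is used for the square root in~\cite{DZ}. Lemma~\ref{lm:tail} is a discrete form of Khas'minskii's lemma~\cite{Kh}.

\begin{lemma}\label{lm:binomial}
Let $\mu Q\sim\mathrm{Bin}(\mu,p)$ with $p\in(0,1]$.
\begin{itemize}
\item[\textbf{E1}] $\E[e^{\lambda(Q-p)}]\le\exp(p\lambda^2/\mu)$ whenever $|\lambda|\le\mu$.
\item[\textbf{E2}] $0\le\E[Q\log Q]-p\log p\le1/\mu$.
\item[\textbf{E3}] If $\mu p\ge1/2$, then $\E[Q\log Q]-p\log p\ge(1-p)/(6\mu)$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{E1:} The left side is at most $\exp(\mu p(e^{\lambda/\mu}-1-\lambda/\mu))$, and $e^a-1-a\le a^2$ for $|a|\le1$.

\textbf{E2:} The lower bound is Jensen's inequality. For the upper bound, the difference equals $\E[Q\log(Q/p)]\le\E[Q(Q-p)]/p=(1-p)/\mu$.

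\textbf{E3:} The fourth derivative of $a\log a$ is positive, so the function lies above its cubic Taylor polynomial at $p$. Hence
\[
\E[Q\log Q]-p\log p\ge\frac{\E[(Q-p)^2]}{2p}-\frac{\E[(Q-p)^3]}{6p^2}=\frac{1-p}{2\mu}-\frac{(1-p)(1-2p)}{6\mu^2p}\ge\frac{1-p}{6\mu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:tail}
Let $I$ be an interval, let $B>0$, and let $(X_t)_{t\in I}$ be non-negative and adapted to $(\cF_t)$. Suppose that $\E[\sum_{t\in I,\,t\ge t'}X_t\mid\cF_{t'}]\le B$ almost surely for every $t'\in I$. Then $\prob(\sum_{t\in I}X_t\ge y)\le2e^{-y/(2B)}$ for all $y\ge0$.
\end{lemma}
\begin{proof}
Let $S=\sum_{t\in I}X_t$. For $j\ge1$ we have $S^j\le j!\sum_{t_1\le\cdots\le t_j}X_{t_1}\cdots X_{t_j}$. Summing out $t_j$ conditionally on $\cF_{t_{j-1}}$, and repeating, gives $\E[S^j]\le j!B^j$. Thus $\E[e^{S/(2B)}]\le\sum_{j\ge0}2^{-j}=2$, and Markov's inequality gives the result.
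\end{proof}

\end{document}
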